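# From $S^{1/3}$ to $S^{1/2}$: The Sharp State-Space Factor in Offline Policy Evaluation with Adaptively Collected Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Madhow, Qiao, Yin and Wang bound the error of the plug-in (TMIS) value estimate on adaptively collected data by $\widetilde O(\sqrt S\,HB)$. Here $S$ is the number of states, $H$ is the horizon, and $B$ is the occupancy-weighted sum of inverse square-root visit counts. We determine, up to logarithms, how far the factor $\sqrt S$ can be lowered for a single target policy without an exploration assumption. The answer is $S^{1/3}H^{1/9}$ when $H\le S$. The exponents change each time $H$ passes a power of $S$, and the factor reaches order $\sqrt S$ only when $H\ge S^{\log_3\log S-O(1)}$. Unmodified TMIS attains this factor. No estimator does better, even with two actions and a known logger that switches policy once. On an independent replay of the same logging policies, the factor disappears.

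## 1 Introduction

Offline Policy Evaluation (OPE) estimates the value $v^\pi$ of a policy from logged episodes. Logs seldom cover an environment evenly, so a useful guarantee should charge each state-action pair according to how often the target policy visits it and how often it was observed. Logs are also often adaptive, with later policies chosen after earlier episodes have been inspected.

Madhow et al. (2023) call this setting Adaptive OPE (AOPE) and give such a guarantee. Let $d_h^\pi(s,a)$ be the target's occupancy, let $n_{h,s,a}$ be the visit count, and put
$$
B=\sum_{h=1}^H\sum_{s,a}\frac{d^\pi_h(s,a)}{\sqrt{n_{h,s,a}\vee1}} .
$$
Their Theorem 3.1 bounds the error of TMIS by $\widetilde O(\sqrt S\,HB)$, uniformly over policies. For one fixed policy, their Theorem 3.3 removes $\sqrt S$ from the leading term. In exchange, it assumes that every count is at least $n\bar d_m$, where $n$ is the number of episodes, and adds a remainder $\widetilde O(H^3S/(n\bar d_m))$. A single count below $S$ makes that bound vacuous.

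This leaves a basic question. Is $\sqrt S$ only the cost of uniformity over policies, or does adaptivity force it even for one policy?

The truth lies in between. We show that the best factor in front of $HB$ is, up to logarithms, a function $\Gamma(S,H)$ with infinitely many regimes:

| Horizon | $\Gamma(S,H)$ |
|---|---|
| $H\le S$ | $S^{1/3}H^{1/9}$ |
| $S\le H\le S^2$ | $S^{11/27}H^{1/27}$ |
| $S^2\le H\le S^3$ | $S^{37/81}H^{1/81}$ |
| $\vdots$ | $\vdots$ |
| $H\ge S^{\log_3\log S-O(1)}$ | $\Theta(\sqrt S)$ |

Section 2 sets up the problem. Section 3 states the results and sketches the arguments. Complete proofs are in the Appendix.

### 1.1 Related Work

The closest work is Madhow et al. (2023). From it we take the setting, the form of the bound, the tape model of adaptive data, and the notion of a shadow dataset. Its lower bound uses a logger that fails to explore with constant probability, in which case $B$ is at least of constant order. That construction therefore does not constrain the factor in front of $HB$.

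For independent episodes, sharp analyses of the empirical model are given by Yin and Wang (2020), Yin et al. (2021) and, for policy learning, Li et al. (2024). Adaptivity makes an estimated transition kernel depend on the estimated value function at the next step. The usual remedy is a bound uniform over value functions, as in Jin et al. (2021). In the tabular case this costs $\sqrt S$, and Qian et al. (2020) show that the uniform deviation is that large. Their result does not say how much of it a logger can realize for a fixed policy.

The decomposition of Azar et al. (2017) moves the dependence into terms of order $S/n_{h,s,a}$, which gives no gain for counts below $S$. Zhang et al. (2023) control the dependence in online regret through a union bound over count profiles. Their object is the cumulative regret of a particular algorithm, while ours is the error on an arbitrary log.

Dimension-dependent costs of adaptivity are known in linear regression (Khamaru et al., 2021; Lattimore, 2023; Lin et al., 2023). Lee and Ma (2024) study adaptive off-policy estimation in contextual bandits. The exponential lower bounds of Jajoo (2026) and Luo et al. (2026) concern history-dependent logging with hidden states. Our instances are fully observed, and our logging policies are Markov. Theorem 3.5 uses the optional-stopping bias of sample means studied by Shin et al. (2019).

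### 1.2 Novel Contributions

The lower bound introduces a logger that stops sampling exactly where its own observed transitions lead. These places carry little true occupancy, but they contain every route from the initial state that the data reveal. Nesting this construction in a tree, and spreading the tree over time, produces $\Gamma$.

The upper bound shows that no logger can do worse. We prove that, apart from a small discarded mass, the empirical occupancy stays below an explicit piecewise-linear function of the true occupancy. The pieces correspond to the levels of the tree. The argument loses no power of $H$, which is necessary to identify the regimes above.

## 2 Preliminaries

### 2.1 Notation and MDP basics

We consider an MDP with $S\ge2$ states, $A$ actions, horizon $H$ and initial distribution $d_1$. A visit to $(h,s,a)$ produces a reward in $[-1,1]$ and a next state, drawn from a law depending only on $(h,s,a)$. The target $\pi$ is a fixed Markov policy, possibly stochastic. Its value $v^\pi$ is its expected total reward, and $d^\pi_h(s,a)$ is its probability of visiting $(s,a)$ at step $h$. Logarithms are natural unless a base is shown.

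**Definition 2.1 (The factor $\Gamma$).** Let $L=2+\lfloor\log_SH\rfloor$, so that $S^{L-2}\le H<S^{L-1}$. Set $K_j=S$ for $1\le j<L$, set $K_L=H/S^{L-2}$, and set $K_j=1$ for $j>L$. Define
$$
\Gamma=\Gamma(S,H)=\prod_{j\ge1}K_j^{\,3^{-j}}=\sqrt S\,\Big(\frac{H}{S^{L-1/2}}\Big)^{3^{-L}} .
$$

Note that $\prod_jK_j=HS$ and $S^{1/3}\le\Gamma\le\sqrt S$. For a failure probability $\delta\in(0,1)$, we write $\iota=2\log(7HSAn/\delta)$.

### 2.2 Motivation and Problem Setup

**Definition 2.2 (AOPE and shadow data).** An AOPE dataset $\mathcal D$ consists of $n$ episodes. Episode $k$ follows a Markov policy $\mu^k$, which the logger may choose using episodes $1,\dots,k-1$. A *shadow dataset* $\mathcal D'$ is obtained afterwards by running each of $\mu^1,\dots,\mu^n$ once more, independently.

The shadow dataset has the same logging policies as $\mathcal D$, but its outcomes did not influence them. Comparing the two isolates the effect of adaptivity. Throughout, $B$ is computed from the counts of $\mathcal D$, and no exploration assumption is made.

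As stated by Madhow et al., the bound is infinite when a triple of positive occupancy is unvisited. Their argument also gives the version with $n_{h,s,a}\vee1$ (see Appendix C.1). We use this version because it remains informative under partial coverage.

### 2.3 The estimator

The TMIS estimate $\hat v^\pi$ (Yin and Wang, 2020) is the value of $\pi$ in the empirical model. That model uses the empirical initial distribution, mean rewards and transition frequencies. At an unvisited triple, both the reward and the transition vector are set to zero.

## 3 Theoretical Results

### High-Probability Upper Bounds

We first improve the guarantee for TMIS.

**Theorem 3.1 (Pointwise bound without exploration).** Fix any MDP, target policy and adaptive logger. With probability at least $1-\delta$,
$$
|\hat v^\pi-v^\pi|\le 88\,L\sqrt\iota\;\Gamma(S,H)\,HB .
$$

The improvement over $\sqrt S$ is polynomial whenever $H$ is polynomial in $S$.

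**Corollary 3.2 (Polynomial horizons).** If $H\le S^k$ for an integer $k\ge0$, then with probability at least $1-\delta$ the error of TMIS is $\widetilde O\big(S^{(1-3^{-k-1})/2}\,HB\big)$.

This follows because $\Gamma$ increases with $H$. Without adaptivity, no power of $S$ is needed.

**Theorem 3.3 (Shadow and non-adaptive data).** Let $\hat v^\pi(\mathcal D')$ be TMIS computed on a shadow dataset. With probability at least $1-\delta$,
$$
|\hat v^\pi(\mathcal D')-v^\pi|\le27\sqrt\iota\,HB .
$$
If the logging policies are fixed in advance, the same bound holds with $\mathcal D'=\mathcal D$.

### Lower Bounds for AOPE

Our main result is that no estimator can reduce $\Gamma$ by more than a universal constant.

**Theorem 3.4 (Lower bound for all estimators).** Let $S\ge32$, $H\ge16$, $A\ge2$, $\varepsilon\in(0,1]$ and $n\ge16H^2S^2/\varepsilon^2$. There exist a finite family of MDPs, a deterministic target policy, and a logger that switches policy once, with the following property. For every estimator $\tilde v$, some MDP in the family satisfies
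$$
\Pr\Big[\,|\tilde v-v^\pi|\ge\frac{\varepsilon H}2\ \text{ and }\ B\le\frac{180\,\varepsilon}{\Gamma(S,H)}\Big]\ge\frac3{10}.
$$
On this event, $|\tilde v-v^\pi|\ge\Gamma(S,H)\,HB/360$.

The logger is the same for all members of the family. The estimator may be randomized and may know the family, the logger and the reward function. Since $\varepsilon$ can be as small as $4HS/\sqrt n$, the loss persists at root-$n$ accuracy.

Theorems 3.1 and 3.4 match up to the logarithmic factor $L\sqrt\iota$. Moreover,
$$
\tfrac12\,3^{-L}\log S<\log(\sqrt S/\Gamma)\le\tfrac32\,3^{-L}\log S ,
$$
so $\Gamma=\Theta(\sqrt S)$ exactly when $H\ge S^{\log_3\log S-O(1)}$.

On the basis of simulations with shadow datasets, Madhow et al. suggested that AOPE is not intrinsically harder than its non-adaptive counterpart. Under partial coverage it is harder. On our family every estimator incurs error $\varepsilon H/2$ with constant probability, while TMIS on the shadow dataset typically incurs $\widetilde O(\varepsilon H/\Gamma)$.

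The logger in Theorem 3.4 leaves some triples of small total occupancy unvisited. For TMIS itself, the lower bound holds without this feature.

**Theorem 3.5 (TMIS with positive counts).** Let $S\ge32$, $H\ge16$ and $A\ge2$. There exist an MDP, a deterministic target and an adaptive logger such that, for all sufficiently large $n$, the following holds with probability greater than $1/4$. Every triple of positive occupancy is visited, and
$$
\hat v^\pi-v^\pi\ge H/16\ge\Gamma(S,H)\,HB/576 .
$$

### 3.1 Proof sketches

**Lower bounds.** Suppose the initial state has $k\approx S$ equally likely successors. The logger draws about $\nu$ transitions from it. It never plays the target action at the successors it has seen, and it explores all the others thoroughly. Hidden signs on the states make the value unidentifiable unless a complete route is observed. Yet $B\approx\nu^{-1/2}+\nu/k$, which is of order $k^{-1/3}$ at $\nu=k^{2/3}$.

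Now replace each successor by a copy of this construction that contributes $C$ to $B$ per unit of occupancy. The total becomes $\nu^{-1/2}+\nu C/k\approx(C/k)^{1/3}$. A tree with branching numbers $k_1,k_2,\dots$ therefore has $B\approx\prod_jk_j^{-3^{-j}}$. By processing subtrees at different times, an MDP can host such a tree when, roughly, each $k_j\le S$ and $\prod_jk_j\le HS$. The best choice is $k_j\approx K_j$. Appendix E gives the details.

**Upper bounds.** We send a unit of mass through the empirical model and discard it wherever it exceeds a cap. The cap is at most $3\Gamma$ times the true occupancy, so the retained mass contributes error $\widetilde O(\Gamma HB)$.

It remains to show that little mass reaches an overloaded state. We split its sources at an occupancy threshold. Above the threshold, counts are large enough that one transition has limited effect on the ratio of empirical to true mass. Below it, each observed transition carries so little mass that we can afford a union bound over all sets of overloaded states. The $L$ pieces of the cap balance these two estimates. Appendix C gives this argument, and Appendix D treats shadow data.

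## 4 Conclusion and Future Work

For a fixed target policy, the factor $\sqrt S$ in the count-based bound of Madhow et al. can be lowered to $\Gamma(S,H)$ and, up to logarithms, no further. TMIS already achieves this limit. The whole factor is due to adaptivity, and one inspection of the data by the logger is enough to cause it.

Two questions remain open here. When all relevant counts are positive, we prove sharpness only for TMIS, so another estimator might do better on such datasets. We also have not determined the best variance-dependent bound that holds without an exploration assumption.

## References

- Azar, M. G., Osband, I., and Munos, R. Minimax regret bounds for reinforcement learning. *ICML*, 2017.
- Jajoo, P. Exponential hardness of off-policy evaluation under history-dependent logging. arXiv:2609.19135, 2026.
- Jin, Y., Yang, Z., and Wang, Z. Is pessimism provably efficient for offline RL? *ICML*, 2021.
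- Khamaru, K., Deshpande, Y., Lattimore, T., Mackey, L., and Wainwright, M. J. Near-optimal inference in adaptive linear regression. arXiv:2107.02266, 2021.
- Lattimore, T. A lower bound for linear and kernel regression with adaptive covariates. *COLT*, 2023.
- Lee, J. and Ma, C. Off-policy estimation with adaptively collected data: the power of online learning. arXiv:2411.12786, 2024.
- Li, G., Shi, L., Chen, Y., Chi, Y., and Wei, Y. Settling the sample complexity of model-based offline reinforcement learning. *Annals of Statistics*, 2024.
- Lin, L., Ying, M., Ghosh, S., Khamaru, K., and Zhang, C.-H. Statistical limits of adaptive linear models: low-dimensional estimation and inference. arXiv:2310.00532, 2023.
- Luo, Y., Zhou, P., Qin, Z., Wang, J., Fu, Z., Liu, Y., and Chen, C. Revealing after overwriting: an exponential POMDP OPE lower bound under history-dependent logging. arXiv:2610.05063, 2026.
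- Madhow, S., Qiao, D., Yin, M., and Wang, Y.-X. Offline policy evaluation for reinforcement learning with adaptively collected data. arXiv:2306.14063, 2023.
- Qian, J., Fruit, R., Pirotta, M., and Lazaric, A. Concentration inequalities for multinoulli random variables. arXiv:2001.11595, 2020.
- Shin, J., Ramdas, A., and Rinaldo, A. Are sample means in multi-armed bandits positively or negatively biased? *NeurIPS*, 2019.
- Yin, M. and Wang, Y.-X. Asymptotically efficient off-policy evaluation for tabular reinforcement learning. *AISTATS*, 2020.
- Yin, M., Bai, Y., and Wang, Y.-X. Near-optimal provable uniform convergence in offline policy evaluation for reinforcement learning. *AISTATS*, 2021.
- Zhang, Z., Chen, Y., Lee, J. D., and Du, S. S. Settling the sample complexity of online reinforcement learning. arXiv:2307.13586, 2023.

# Appendix

## A Concentration inequalities

We use three standard facts.

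- **Hoeffding.** The average of $m$ i.i.d. variables in $[-b,b]$ differs from its mean by more than $b\sqrt{2t/m}$ with probability at most $2e^{-t}$.
- **Chernoff.** A sum $N$ of independent Bernoulli variables satisfies $\Pr[N<\mathbb EN/2]\le e^{-\mathbb EN/8}$.
- **Ville.** A nonnegative supermartingale started at $1$ ever reaches $e^t$ with probability at most $e^{-t}$.

For a binomial variable $N$, Jensen's inequality and $\mathbb E[1/(N+1)]\le1/\mathbb EN$ give
$$
\mathbb E\,(N\vee1)^{-1/2}\le\sqrt{2/\mathbb EN}. \tag{1}
$$

## B The tape view

Call $x=(h,s)$ a *site* and $i=(x,a)$ a *cell at $x$*. Add a site $o$ at step $0$, with one action, reward zero and transition law $d_1$. Its cell has occupancy $1$ and count $n$. Cells at step $H$ lead to a sink, which is not a site and has value zero. With $T=HSA$, there are at most $2T$ sites and at most $2T$ cells.

Write $d(x)$ and $d_i$ for occupancies under $\pi$, and $d(F)=\sum_{x\in F}d(x)$. Write $n_i,r_i,P_i$ for the count, mean reward and transition law of cell $i$. Let $V(x)$ and $Q_i$ be the values of $\pi$. Hats denote the empirical model. All true and empirical values lie in $[-H,H]$.

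Put $\Delta(x)=|\hat V(x)-V(x)|$, so the estimation error is $\Delta(o)$. Since $B\ge H/\sqrt n$,
$$
B_+:=\sum_i\frac{d_i}{\sqrt{n_i\vee1}}=B+n^{-1/2}\le2B .
$$

Following Madhow et al., give each cell an independent tape of i.i.d. reward and successor pairs $(R_{i,t},X_{i,t})_{t\ge1}$. The $t$-th visit to the cell reads the $t$-th entry. This generates data with the correct law for every logger.

By Hoeffding's inequality and a union bound over cells and possible counts, except with probability $4Tne^{-\iota}$,
$$
|\hat r_i+\hat P_iV-Q_i|\le H\sqrt{2\iota/n_i}\qquad\text{for every visited cell }i. \tag{2}
$$

For a function $\psi$ with values in $[0,1]$, define
$$
G_i(\psi)=\sup_{m\ge0}\ \sum_{t=1}^m\log\frac{1+\psi(X_{i,t})}{1+P_i\psi}\ \ge0 .
$$
However the count $n_i\ge1$ is chosen,
$$
\hat P_i\log(1+\psi)\le\log(1+P_i\psi)+G_i(\psi)/n_i . \tag{3}
$$

**Lemma B.1.** For fixed $\psi$ and $t>0$,
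$$
\Pr[G_i(\psi)>t]\le e^{-t},\qquad \Pr\Big[\sum_i(G_i(\psi)-\iota)_+>2t\Big]\le e^{1-t}.
$$

*Proof.* The exponentials of the partial sums form a nonnegative martingale started at $1$, so Ville's inequality gives the first claim. Integrating this tail gives $\mathbb E\exp((G_i-\iota)_+/2)\le1+e^{-\iota}$. The variables $G_i(\psi)$ depend on different tapes and are independent. Since $(1+e^{-\iota})^{2T}\le e$, Markov's inequality gives the second claim. ∎

## C Proof of the Upper Bound (Theorem 3.1)

Let $q=\sqrt S/\Gamma$. Definition 2.1 gives
$$
q^{3^L}=S^{L-1/2}/H\le S^{3/2}. \tag{4}
$$

### C.1 The case $q<3$

Here the bound of Madhow et al. suffices. We rederive it to cover unvisited cells. The simulation lemma reads
$$
\hat V(o)-V(o)=\sum_id_i\big(\hat r_i-r_i+(\hat P_i-P_i)\hat V\big).
$$
At an unvisited cell, the bracket has magnitude at most $H$.

At a visited cell, its magnitude is convex in the next-step vector $\hat V\in[-H,H]^S$, so it is maximized at a vertex. Apply Hoeffding's inequality with a union bound over the $2^S$ vertices, the cells and the counts. Except with probability $4Tn2^Se^{-S-\iota}\le\delta$, every such bracket has magnitude at most
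$$
2H\sqrt{2(S+\iota)/n_i}\le4H\sqrt{S\iota/n_i}.
$$
Hence $\Delta(o)\le8\sqrt{S\iota}\,HB\le24\sqrt\iota\,\Gamma HB$.

From now on, assume $q\ge3$.

### C.2 The good event

For sets of sites $F$ and $U$, define $\psi_{F,U}$ to be $1$ on $F$, and $0$ on $U\setminus F$ and at the sink. At all other sites set
$$
\psi_{F,U}(x)=\sum_a\pi(a|x)P_{(x,a)}\psi_{F,U}.
$$
This is the true probability of reaching $F$ before $U\setminus F$.

We work on the event that (2) and the following two statements hold.

**(E1)** For every cell $i$, we have $G_i(\psi)\le\iota$ whenever $\psi$ is one of the following:

- the indicator of one successor;
- the indicator of a set of successors $\{y:P_i(y)<c\}$;
- a function $\psi_{F,\emptyset}$ with $F=\{x:d(x)<c\}$.

**(E2)** For every nonempty set of sites $F$ and every set $U=\{x:d(x)\ge c\}$, including $U=\emptyset$,
$$
\sum_i\big(G_i(\psi_{F,U})-\iota\big)_+\le2\iota|F| .
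$$

In (E1) there are at most $2S+2T\le4T$ nonzero functions per cell, so (E1) fails with probability at most $8T^2e^{-\iota}$. In (E2) there are at most $3T$ sets $U$. By Lemma B.1, (E2) fails with probability at most
$$
3T\,e\sum_{k\ge1}(2Te^{-\iota})^k\le33T^2e^{-\iota}.
$$
Including (2), the total failure probability is at most $45T^2ne^{-\iota}\le\delta$.

The rest of the proof is deterministic. In particular, its thresholds may depend on the data.

### C.3 The cap

Let $\eta=4\sqrt\iota\,\Gamma B_+$. We will show that
$$
\Delta(o)\le(2L+18)H\eta. \tag{5}
$$
Since $L\ge2$ and $B_+\le2B$, this proves the theorem. It is trivial if $\eta>1$, so assume $\eta\le1$.

Call a site *light* if $d(x)<\eta/(HS)$. The set $F_\star$ of light sites excludes $o$ and satisfies $d(F_\star)\le\eta$.

For $0\le j\le L$, define $\rho_j=q^{3^j-1}$ and $\alpha_j=\eta\rho_j/S^j$. Then
$$
\rho_0=1,\qquad\alpha_0=\eta,\qquad\rho_{j+1}=q^2\rho_j^3,\qquad\alpha_{j+1}=\alpha_j\rho_j^2/\Gamma^2. \tag{6}
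$$
At non-light sites set
$$
\phi(x)=\min_{0\le j<L}\max\{\rho_jd(x),\alpha_{j+1}\},\qquad\rho(x)=\phi(x)/d(x).
$$
The ratio $\rho(x)$ is a nonincreasing function of $d(x)$. By (4), we have $\rho_{L-1}\le\Gamma$ and $\alpha_LHS/\eta=\Gamma$. Taking $j=L-1$ in the minimum therefore gives
$$
1\le\rho(x)\le\Gamma. \tag{7}
$$
Directly from the definition, for $0\le j<L$,
$$
\rho(x)>\rho_j\quad\Longrightarrow\quad\phi(x)\le\alpha_{j+1}. \tag{8}
$$
Finally, put
$$
m(x)=16\iota\,\Gamma^2/\rho(x)^2\ge16\iota,\qquad\lambda(x)=q^2\rho(x)^2/9\ge1 .
$$

### C.4 The retained flow

Define masses $f(x)$ forward in time, starting from $f(o)=1$. A cell $i=(x,a)$ is *live* if
$$
x\text{ is not light},\qquad f(x)\le3\phi(x),\qquad n_i\ge m(x).
$$
For a live cell, put
$$
g_i=f(x)\pi(a|x),\qquad\tilde P_i(y)=\hat P_i(y)\,\mathbf 1\Big\{P_i(y)\ge\frac{\iota}{\lambda(x)n_i}\Big\}.
$$
For $y\ne o$, set $f(y)=\sum_ig_i\tilde P_i(y)$. All sums involving $g_i$ run over live cells. Write $|\tilde P_i|$ for the total mass of $\tilde P_i$, and $f(F)=\sum_{x\in F}f(x)$.

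A live cell has $g_i\le3\rho(x)d_i$ and $n_i\ge16\iota$. By (7),
$$
\sum_i\frac{g_i}{\sqrt{n_i}}\le\frac{3\eta}{4\sqrt\iota},\qquad\iota\sum_i\frac{g_i}{n_i}\le\frac{3\eta}{16}. \tag{9}
$$

For each successor set $Z$ covered by (E1), inequality (3) and $1/\log2<3/2$ give
$$
\hat P_i(Z)\le\tfrac32\big(P_i(Z)+\iota/n_i\big).
$$
Applied to retained singletons, this gives $\tilde P_i\le3\lambda(x)P_i$. We also apply it to the set of removed successors, whose true mass is at most $S\iota/(\lambda(x)n_i)=9m(x)/(16n_i)$. Thus every live cell satisfies
$$
g_i\tilde P_i\le q^2\rho(x)^3\,d_iP_i,\qquad1-|\tilde P_i|\le\frac32\Big(\frac{9m(x)}{16n_i}+\frac\iota{n_i}\Big). \tag{10}
$$

The total discarded mass is
$$
\Lambda=\sum_{(x,a)\text{ not live}}f(x)\pi(a|x)+\sum_ig_i(1-|\tilde P_i|).
$$

**Lemma C.1.** $\Delta(o)\le2H\Lambda+2H\eta$.

*Proof.* Every cell has $|\hat Q_i-Q_i|\le2H$. By (2), a live cell has
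$$
|\hat Q_i-Q_i|\le H\sqrt{2\iota/n_i}+\tilde P_i\Delta+2H(1-|\tilde P_i|).
$$
Multiply these bounds by $f(x)\pi(a|x)$ and sum over all cells. This gives
$$
\sum_xf(x)\Delta(x)\le2H\Lambda+H\sqrt{2\iota}\sum_i\frac{g_i}{\sqrt{n_i}}+\sum_{x\ne o}f(x)\Delta(x).
$$
Cancel the common terms and apply (9). ∎

The next lemma bounds the mass reaching a set, with no factor for the number of steps.

**Lemma C.2.** Let $F$ be a set of sites with no live cells, and let $U$ be any set of sites. Suppose that $\Theta\ge1$ and that $g_i\tilde P_i\le\Theta d_iP_i$ for all live cells at sites in $U$. Then
$$
(\log2)\,f(F)\le\Theta\,d(F)+\sum_{i\text{ not at }U}\frac{g_i}{n_i}\,G_i(\psi_{F,U}).
$$

*Proof.* Write $\psi=\psi_{F,U}$ and $W=\log(1+\psi)$. The true occupancy satisfies
$$
\sum_xd(x)\psi(x)=\psi(o)+\sum_id_iP_i\psi .
$$
The terms belonging to sites outside $F\cup U$ cancel by the definition of $\psi$. Hence
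$$
\psi(o)+\sum_{i\text{ at }U}d_iP_i\psi\le d(F). \tag{11}
$$

Similarly, the retained flow satisfies
$$
(\log2)f(F)+\sum_{x\notin F\cup U}f(x)W(x)=W(o)+\sum_ig_i\tilde P_iW. \tag{12}
$$
Since $W\le\psi$, the hypothesis and (11) show that $W(o)$ and the cells at $U$ together contribute at most $\Theta d(F)$ to the right side. Cells at $F$ contribute nothing.

For $x\notin F\cup U$, use $\tilde P_i\le\hat P_i$, inequality (3) and Jensen's inequality:
$$
\sum_{i\text{ at }x}g_i\tilde P_iW
\le f(x)\sum_a\pi(a|x)\log(1+P_{(x,a)}\psi)+\sum_{i\text{ at }x}\frac{g_iG_i(\psi)}{n_i}
\le f(x)W(x)+\sum_{i\text{ at }x}\frac{g_iG_i(\psi)}{n_i}.
$$
Substitute this into (12) and cancel. ∎

### C.5 Bounding the discarded mass

**Light sites.** Apply Lemma C.2 with $F=F_\star$, $U=\emptyset$ and $\Theta=1$. By (E1) and (9), we have $(\log2)f(F_\star)\le\eta+3\eta/16$. Thus $f(F_\star)\le2\eta$.

**Overloaded sites.** Every non-light site with $f(x)>3\phi(x)$ belongs to one of the sets
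$$
F_j=\big\{x\text{ non-light}:f(x)>3\max\{\rho_jd(x),\alpha_{j+1}\}\big\},\qquad0\le j<L .
$$
These sets have no live cells. Fix $j$ with $F_j\neq\emptyset$.

Let $U_0=\emptyset$. For $j\ge1$, let $U_j$ consist of the non-light sites with $\rho(x)\le\rho_{j-1}$. Each $U_j$ has the form required in (E2), by the monotonicity of $\rho(x)$. By (6) and (10), Lemma C.2 applies to $(F_j,U_j)$ with $\Theta=\rho_j$.

We claim that every live cell at a site $x\notin U_j$ satisfies
$$
\frac{g_i}{n_i}\le\frac{3\alpha_{j+1}}{16\iota}. \tag{13}
$$
Liveness gives $g_i/n_i\le3\phi(x)\rho(x)^2/(16\iota\Gamma^2)$. There are three cases.

1. If $\rho(x)>\rho_j$, then (7) and (8) give $\phi(x)\rho(x)^2/\Gamma^2\le\alpha_{j+1}$.
2. If $j\ge1$ and $\rho_{j-1}<\rho(x)\le\rho_j$, then (8) and (6) give $\phi(x)\rho(x)^2/\Gamma^2\le\alpha_j\rho_j^2/\Gamma^2=\alpha_{j+1}$.
3. If $j=0$ and $\rho(x)=1$, then $g_i\le3d_i$ and $d_i/\sqrt{n_i}\le B_+$. Hence $g_i/n_i\le3B_+/(4\sqrt\iota\,\Gamma)=3\alpha_1/(16\iota)$.

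This proves (13). Now write $G_i\le\iota+(G_i-\iota)_+$ in Lemma C.2. Using (9), (13), (E2) and the definition of $F_j$, we obtain
$$
(\log2)f(F_j)\le\rho_jd(F_j)+\frac{3\eta}{16}+\frac{3\alpha_{j+1}|F_j|}{8}
\le\Big(\frac13+\frac18\Big)f(F_j)+\frac{3\eta}{16}.
$$
Since $\log2-11/24>3/16$, it follows that $f(F_j)\le\eta$. Overloaded sites therefore discard at most $L\eta$ in total.

**Small counts.** By the definition of $m(x)$,
$$
\sum_{i=(x,a),\ x\text{ non-light}}3\rho(x)d_i\sqrt{\frac{m(x)}{n_i\vee1}}\le12\sqrt\iota\,\Gamma B_+=3\eta. \tag{14}
$$
A cell that fails only the count condition discards at most $3\rho(x)d_i$, and it has $n_i\vee1\le m(x)$. Such cells discard at most $3\eta$ in total.

**Removed successors.** A live cell has $m(x)/n_i\le\sqrt{m(x)/n_i}$. By (9), (10) and (14),
$$
\sum_ig_i(1-|\tilde P_i|)\le\frac32\Big(\frac{27}{16}+\frac3{16}\Big)\eta\le3\eta .
$$

Altogether $\Lambda\le(L+8)\eta$. Lemma C.1 now gives (5), which proves Theorem 3.1. ∎

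## D Proof of the Bound for Shadow Data (Theorem 3.3)

Let $\bar n_i$ be the sum over $k$ of the occupancy of cell $i$ under $\mu^k$. A Bernoulli variable $I$ with mean $p$ satisfies $\mathbb Ee^{I}\le e^{2p}$. Applying this successively to the episodes of $\mathcal D$ gives $\mathbb Ee^{n_i-2\bar n_i}\le1$. Thus $n_i\le2\bar n_i+\iota$, except with probability $e^{-\iota}$ per cell.

Set $\gamma_i=\min\{1,3\sqrt{\iota/\bar n_i}\}$, with $\gamma_i=1$ if $\bar n_i=0$. Starting from zero at the sink, define backward in time
$$
\psi_i=\min\{1,\gamma_i+P_i\psi\},\qquad\psi(x)=\sum_a\pi(a|x)\psi_{(x,a)} .
$$
Then $\psi(o)\le\sum_id_i\gamma_i$.

Condition on the logging policies. In both cases of the theorem, $\psi$ is now fixed and the episodes of $\mathcal D'$ are independent. In the rest of this proof, hats and tapes refer to $\mathcal D'$, whose counts we denote by $n_i'$. Except with total probability $(4Tn+6T)e^{-\iota}\le\delta$, the following hold for all cells:

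- $n_i\le2\bar n_i+\iota$;
- inequality (2) for $\mathcal D'$;
- $G_i(\psi)\le\iota$;
- $n'_i\ge\bar n_i/2$ whenever $\gamma_i<1$, by Chernoff's bound.

We show by backward induction that $\Delta(x)\le3H\log(1+\psi(x))$. By Jensen's inequality, it suffices to prove $|\hat Q_i-Q_i|\le3H\log(1+\psi_i)$ for each cell at $x$.

If $\psi_i=1$, this holds because $2\le3\log2$. Otherwise $\gamma_i<1$, so $\iota/n_i'\le2\gamma_i^2/9$. The induction hypothesis, (2) and (3) give
$$
|\hat Q_i-Q_i|\le H\sqrt{\frac{2\iota}{n_i'}}+\frac{3H\iota}{n_i'}+3H\log(1+P_i\psi)
\le\frac43H\gamma_i+3H\log(1+P_i\psi).
$$
The function $\log(1+t)$ has slope at least $1/2$ on $[0,1]$, so the right side is at most $3H\log(1+\psi_i)$. This completes the induction.

Finally, $\gamma_i^2(n_i\vee1)\le\gamma_i^2(2\bar n_i+\iota)\le19\iota$. Therefore
$$
\Delta(o)\le3H\sum_id_i\gamma_i\le3\sqrt{19\iota}\,HB_+\le27\sqrt\iota\,HB .\qquad∎
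$$

## E Proofs of the Lower Bounds (Theorems 3.4 and 3.5)

### E.1 The tree and its sampling budgets

Let $k_j=\lfloor K_j/2^{j+3}\rfloor$, and let $J$ be the largest index with $k_J\ge2$. Then $1\le J\le L$ and $k_j\ge2k_{j+1}$. Take a rooted tree with levels $0,\dots,J$, in which each node at level $j-1$ has $k_j$ children.

We have $k_j\ge K_j/2^{j+4}$ for $j\le J$, and $1\ge K_j/2^{j+4}$ for $j>J$. Since $\sum_{j\ge1}(j+4)3^{-j}=11/4$,
$$
\prod_{j=1}^Jk_j^{\,3^{-j}}\ge2^{-11/4}\,\Gamma. \tag{15}
$$

Set $C_J=1$. For $j=J-1,\dots,0$, define
$$
\nu_j=\Big(\frac{k_{j+1}}{C_{j+1}}\Big)^{2/3},\qquad
C_j=\frac2{\sqrt{\nu_j}}+\frac{\nu_j}{k_{j+1}}C_{j+1}=3\Big(\frac{C_{j+1}}{k_{j+1}}\Big)^{1/3}.
$$
Backward induction gives $1\le\nu_j\le S$ and $S^{-1/2}\le C_j\le3$. It uses $2\le k_j\le S$ for $j\le J$, and $k_j\ge4$ for $j<J$.

Put $p_j=\prod_{l<j}(\nu_l/k_{l+1})$. Unrolling both expressions for $C_j$ and applying (15) yields
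$$
\sum_{j<J}\frac{2p_j}{\sqrt{\nu_j}}+p_J=C_0\le\frac{3^{3/2}\,2^{11/4}}\Gamma\le\frac{35}\Gamma. \tag{16}
$$

### E.2 Fitting the tree into $S$ states

We assign each node $u$ a time $t(u)$. Say that $u$ is *waiting* at step $h$ if $t(\mathrm{parent}(u))<h\le t(u)$. The root has time $2$ and waits only at step $2$.

**Lemma E.1.** There are even times $t(u)\in[2,H/2]$, strictly increasing from parent to child, such that at most $1+3S/8$ nodes are waiting at any step.

*Proof.* Let $w=\lfloor S/8\rfloor\ge S/16$. Order the leaves from left to right and cut them into runs of $w$, numbered from zero. The last run may be shorter. Let $b(u)$ be the number of the run containing the leftmost leaf below $u$. For $u$ at level $j$, set
$$
t(u)=2(J+1)\,b(u)+2j+2 .
$$
These times are even and increase along edges.

Consider a step $h$ with $2(J+1)b<h\le2(J+1)(b+1)$. A waiting node has either $b(u)=b$ or $b(u)>b\ge b(\mathrm{parent}(u))$.

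At level $j$ there are at most $1+w2^{j-J}$ nodes of the first kind, because their leftmost leaves are at least $2^{J-j}$ apart. A node of the second kind is a non-first child of an ancestor of the last leaf in run $b$, so there are at most $k_j-1$ of these at level $j\ge1$. The total is at most
$$
1+2w+\sum_{j=1}^Jk_j\le1+3S/8 .
$$

It remains to bound the last time. If there is one run, that time is $2(J+1)\le6+2\log_{32}H\le H/2$.

Otherwise $J\ge2$, since $k_1\le w$. The number of runs is at most $2\prod_{j\le J}k_j/w\le32H\,2^{-J(J+7)/2}$. All times are then at most $64(J+1)2^{-J(J+7)/2}H\le3H/8$. ∎

### E.3 Construction of Hard Instances

At each step, name two states $\oplus$ and $\ominus$. Also name two states $(u,+1)$ and $(u,-1)$ for every waiting node $u$. This uses at most $4+3S/4\le S$ states. At step $1$, name one further state as the deterministic start state. The naming may differ between steps, and it is common to all instances.

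The target $\pi$ always plays action $1$. Every other action leads to a uniformly random state. At steps $h>H/2$, the reward is $+1$ at $\oplus$ and $-1$ at $\ominus$. All other rewards are zero.

For each assignment $z$ of signs to the nodes, the MDP $M_z$ has the following transitions under action $1$.

- The start state moves to $(\mathrm{root},+1)$ with probability $\varepsilon$, and to $\oplus$ otherwise.
- Before step $t(u)$, the state $(u,y)$ moves to $(u,y)$.
- At step $t(u)$, if $u$ is internal, a child $c$ is drawn uniformly and $(u,y)$ moves to $(c,\,yz_uz_c)$.
- At step $t(u)$, if $u$ is a leaf, $(u,y)$ moves to $\oplus$ when $yz_u=1$ and to $\ominus$ otherwise.
- The states $\oplus$ and $\ominus$ are absorbing, and unnamed states move to $\oplus$.

Call the two triples $(t(u),(u,\pm1),1)$ the *gates* of $u$. The gates at each level of the tree have total occupancy $\varepsilon$.

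Under $\pi$, the product $yz_u$ equals $z_{\mathrm{root}}$ throughout the tree. All gates occur by step $H/2$. Therefore
$$
v^\pi(M_z)=\lceil H/2\rceil\,(1-\varepsilon+\varepsilon z_{\mathrm{root}}). \tag{17}
$$

**The logger.** For the first $n_1=\lfloor n/2\rfloor$ episodes, the logger uses the following policy. At step $t(u)$ in state $(u,\pm1)$, with $u$ at level $j<J$, it plays action $1$ with probability $S\nu_j/(2n_1)\le1$. In all other cases it plays action $2$.

The logger then *marks* nodes. The root is marked. A child $c$ of a marked node $u$ is marked if the first batch contains a transition from a gate of $u$ to a state $(c,\pm1)$. No other nodes are marked.

For the remaining episodes it uses a second policy. At step $t(u)$ in the states of a marked node $u$, it plays action $2$. Everywhere else it plays actions $1$ and $2$ with equal probability.

### E.4 The quantity $B$ is small

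Fix $z$. In the first batch, action $2$ is played at every odd step. The state at each even step is therefore uniform and independent of the past. In particular, the transitions recorded at different even steps are independent.

Each gate at level $j<J$ has a binomial first-batch count with mean $\nu_j/2$. A given child of that node is thus observed with probability at most $\nu_j/k_{j+1}$.

The nodes on a path have distinct even times. Hence a node at level $j$ is marked with probability at most $p_j$, and this event is independent of its own first-batch counts. By (1) and (16), the gates of marked nodes contribute at most
$$
\varepsilon\Big(\sum_{j<J}\frac{2p_j}{\sqrt{\nu_j}}+p_J\Big)\le\frac{35\varepsilon}\Gamma
$$
to $\mathbb EB$.

Now condition on the first batch. The second policy always plays action $2$ with probability at least $1/2$, so every state has probability at least $1/(2S)$ at every step $h\ge2$. Every remaining triple of positive occupancy therefore has a binomial second-batch count with mean at least $n/(8S)$. The total occupancy is $H$, so by (1) these triples contribute at most
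$$
4H\sqrt{S/n}\le\varepsilon/\sqrt S\le\varepsilon/\Gamma .
$$

Thus $\mathbb EB\le36\varepsilon/\Gamma$, and Markov's inequality gives
$$
\Pr_z[B>180\varepsilon/\Gamma]\le1/5\qquad\text{for every }z. \tag{18}
$$

### E.5 Indistinguishability

Fix a dataset $\mathcal D$ that has positive probability under some $M_z$. It determines the marked nodes. Let $z^{\mathcal D}$ be $z$ with the sign of every marked node reversed. We claim that
$$
\Pr_z[\mathcal D]=\Pr_{z^{\mathcal D}}[\mathcal D]\qquad\text{for all }z. \tag{19}
$$

In the likelihood, only transitions out of gates depend on $z$. A transition from an internal node $u$ to a child $c$ depends only on $z_uz_c$. There are two cases.

- If $u$ is marked, the transition occurred in the first batch, so $c$ is marked.
- If $u$ is unmarked, then $c$ is unmarked.

In both cases $z_uz_c$ is unchanged. A transition out of a leaf $u$ depends only on $z_u$, and the gates of marked leaves are never played. This proves (19).

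For fixed $\mathcal D$, the map $z\mapsto z^{\mathcal D}$ pairs up the sign assignments. The root is marked, so by (17) the values in each pair differ by at least $\varepsilon H$. Any output is therefore at distance at least $\varepsilon H/2$ from one of them.

Sum over pairs and datasets using (19), and average over the estimator's randomness. For uniformly random $z$, the error is at least $\varepsilon H/2$ with probability at least $1/2$. The same then holds for some fixed $z$. Together with (18), this gives probability at least $1/2-1/5=3/10$ and proves Theorem 3.4. ∎

### E.6 Proof of Theorem 3.5

Take $\varepsilon=1$ and $z\equiv1$. Change each leaf gate so that it moves to $\oplus$ or $\ominus$ with equal probability. Then $v^\pi=0$, and only the gates with label $+1$ have positive occupancy.

To *read* a node, the logger plays action $1$ at that node's $+1$ gate and action $2$ everywhere else, repeating episodes until the gate is visited. This takes a geometric number of episodes with mean $S$ and visits no other action-$1$ triple. The logger proceeds as follows.

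1. Read each node at level $j<J$ exactly $\lfloor\nu_j\rfloor\ge1$ times, and mark nodes as in Appendix E.3.
2. Read each marked leaf once. If the outcome is $\ominus$, read it three more times.
3. Use the second policy of Appendix E.3 for all remaining episodes.

The duration of stages 1 and 2 is almost surely finite, and its law does not depend on $n$. The marked gates at level $j$ have total occupancy at most $p_j$, and $\lfloor\nu_j\rfloor^{-1/2}\le2/\sqrt{\nu_j}$. By (16), they contribute at most $35/\Gamma$ to $B$.

Every other triple of positive occupancy has a count tending to infinity with $n$. Hence, with probability tending to one, stages 1 and 2 finish, all triples of positive occupancy are visited, and $B\le36/\Gamma$.

On that event, the empirical model sends all its mass to marked leaves. Code $\oplus$ and $\ominus$ as $+1$ and $-1$. Then $\hat v^\pi=\lceil H/2\rceil Y$, where $Y$ is a convex combination of the sample means at the marked leaves. The variable $Y$ is defined by running stages 1 and 2 to completion, and its weights are determined by stage 1.

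Given stage 1, each of these sample means has expectation
$$
\tfrac12\cdot1+\tfrac12\cdot\big(-\tfrac14\big)=\tfrac38 .
$$
Thus $\mathbb EY=3/8$. Since $Y\le1$, it follows that $\Pr[Y\ge1/8]\ge2/7>1/4$.

For all sufficiently large $n$, with probability greater than $1/4$, all triples of positive occupancy are therefore visited and
$$
\hat v^\pi-v^\pi\ge H/16\ge\Gamma HB/576 .\qquad∎
$$
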